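# A simpler proof that pricing q-routes with stochastic demands is hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In the capacitated vehicle routing problem with stochastic demands (CVRPSD), pricing asks for a q-route of least expected cost. Fukasawa and Gunter proved this problem strongly NP-hard for finitely many demand scenarios, with return-to-depot recourse and possibly negative edge costs. We give a simpler proof in the same model. It uses the failure cost only to break ties, so it needs neither a large penalty nor an estimate of that cost. The argument also shows that the set-partitioning LP relaxation with scenarios is strongly NP-hard with one vehicle and edge costs in $\{1,2\}$. For independent, identically distributed normal demands, it gives strong NP-hardness of pricing under Turing reductions, without the computational assumptions of the earlier result.

## 1 Introduction

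The capacitated vehicle routing problem with stochastic demands (CVRPSD) asks for delivery routes that are fixed before the customer demands are known. A vehicle that runs out of goods makes a round trip to the depot, and the objective is the expected total cost.

Gendreau et al. [1995] solved this 2-stage model by branch-and-cut. Christiansen and Lysgaard [2007] introduced a branch-and-price algorithm, which Gauvin et al. [2014] improved. These last two methods price q-routes, which may revisit customers, and they treat the demands at different visits as independent. We consider the exact pricing problem (2SQ), in which a customer has the same demand at every visit.

Dinh et al. [2018] showed that q-route pricing is strongly NP-hard in the chance-constrained model, using demands that expose repeated visits. Fukasawa and Gunter [2023] obtained two results for (2SQ). Their main theorem gives strong NP-hardness for finite scenarios. Their second theorem reduces the Hamiltonian cycle problem to the case of independent normal demands, assuming unit-cost elementary operations and polynomial-time evaluation of the expected number of failures. They left strong NP-hardness in that case open. Ota and Fukasawa [2025] extended the scenario result to general route relaxations and recourse costs, with edge costs that arise from a restricted master problem. We do not reprove that broader theorem, and our description of it follows its abstract.

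Our contribution is a simpler proof of both theorems of Fukasawa and Gunter. Their reductions make failures expensive enough to outweigh savings in travel cost. For scenarios, they bound the failure cost of every non-elementary route from below and compare the result with a one-customer route, concluding that the optimum is always elementary. For normal demands, they balance two parameters against three cost bounds and use two auxiliary lemmas.

We observe that failures never need to outweigh travel. The travel cost alone selects the longest feasible walks in the input graph, and any positive penalty for repetition then breaks the tie among them. For scenarios, this removes the penalty estimate, the comparison route and the proof that the optimum is elementary. For normal demands, it allows constant edge costs and so gives a stronger theorem.

Several ingredients are taken from Fukasawa and Gunter: the reduction from Hamiltonicity with negative edge costs, the use of one scenario per customer, and, for normal demands, the half-integer capacity and the growth of variance under repetition. We use none of their results. The only outside result needed is the NP-completeness of the Hamiltonian cycle problem [Karp, 1972].

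Section 2 defines the model, Section 3 records two facts about failures, and Section 4 contains the reductions.

## 2 Problem Definition & Formulation

Let $G=(V,E)$ be the complete graph with depot $0$ and customers $V_+=\{1,\dots,n\}$. An instance specifies edge costs $d_{ij}$, a capacity $Q>0$ and random demands $\xi_v$ for $v\in V_+$. As in Fukasawa and Gunter [2023], edge costs in the pricing problem may be negative, since they model reduced costs. Edges at the depot will always have positive cost.

A *q-route* of *length* $k\ge1$ is a walk $r=(0,v_1,\dots,v_k,0)$ with all $v_i\in V_+$ and $v_i\ne v_{i+1}$. Let $\alpha_{vr}$ be its number of visits to $v$. The route is *elementary* if $\alpha_{vr}\le1$ for all $v$. Its cumulative demands are $\psi_0=0$ and $\psi_i=\xi_{v_1}+\dots+\xi_{v_i}$, and it is *feasible* if $\mathbb E[\psi_k]\le Q$.

The cost of $r$ is $c_r=C_D(r)+C_F(r)$. The travel cost $C_D(r)$ is the sum of the costs of its $k+1$ steps. The expected failure cost is

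$$C_F(r)=\sum_{i=1}^k 2d_{0v_i}\,\mathrm{FAIL}_i(r),\qquad \mathrm{FAIL}_i(r)=\sum_{u=1}^\infty\big[\mathbb P\{\psi_{i-1}\le uQ\}-\mathbb P\{\psi_i\le uQ\}\big].$$

Problem (2SQ) is to minimize $c_r$ over the set $\mathfrak R_q$ of feasible q-routes. It is the pricing problem for the LP relaxation of the set-partitioning formulation with $t$ vehicles:

$$\min\Big\{\sum_{r\in\mathfrak R_q}c_rx_r\ :\ \sum_{r\in\mathfrak R_q}\alpha_{vr}x_r=1\ \ \forall v\in V_+,\quad \sum_{r\in\mathfrak R_q}x_r=t,\quad x\ge0\Big\}.\tag{LP}$$

## 3 Failures introduced by repeated visits

For an integrable random variable $X$, put $F(X)=\sum_{u\ge1}\mathbb P\{X>uQ\}$. At most $|X|/Q$ positive integers $u$ satisfy $X>uQ$, so $F(X)\le\mathbb E|X|/Q<\infty$. Hence $\mathrm{FAIL}_i(r)=F(\psi_i)-F(\psi_{i-1})$, and

$$\sum_{i=1}^k\mathrm{FAIL}_i(r)=F(\psi_k).\tag{1}$$

If demands are nonnegative, then so is every term of this sum. With positive depot costs, it follows that

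$$C_F(r)\ge0,\quad\text{with equality if and only if }\ \mathbb P\{\psi_k>Q\}=0.\tag{2}$$

For an example, take $Q=4$ and three equally likely scenarios $(2,1,1)$, $(1,2,1)$ and $(1,1,2)$. The route $(0,1,2,3,0)$ has total demand $4$ in every scenario and never fails. The route $(0,1,2,1,0)$ has total demands $5$, $4$ and $3$. Both routes are feasible, but only the first has $C_F=0$. The scenario reduction uses only this distinction between zero and positive failure cost.

## 4 Complexity of the pricing problem

Both reductions start from the Hamiltonian cycle problem: given a graph $G'=(V',E')$, decide whether some cycle passes through all of its vertices.

### 4.1 Finite Scenarios

The following is Theorem 1 of Fukasawa and Gunter [2023].

**Theorem 1.** *Let $G'=(V',E')$ be a graph with $n=|V'|-1\ge3$. In time polynomial in $n$, one can construct an instance of (2SQ) with $n$ scenarios whose optimal value equals $2n^3-n$ if and only if $G'$ has a Hamiltonian cycle.*

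*Proof.* Identify $V'$ with $\{0,1,\dots,n\}$ and let $Q=n+1$. For each customer $v$, create a scenario $s^v$ of probability $1/n$ in which $v$ has demand $2$ and all other customers have demand $1$. Fix any $D>0$. Give cost $D$ to the edges at the depot and cost $-1$ to all other edges, and then add $1$ to the cost of every edge outside $E'$.

Each customer has expected demand $Q/n$, so a q-route $r$ is feasible exactly when its length $k$ is at most $n$. For every feasible $r$, we therefore have

$$C_D(r)\ge 2D-(n-1)\qquad\text{and}\qquad C_F(r)\ge0 .$$

The first bound is tight exactly when $k=n$ and $r$ uses only edges of $E'$. When $k=n$, the total demand in scenario $s^v$ is $n+\alpha_{vr}$, so by (2) the second bound is tight exactly when $r$ is elementary. Thus $c_r\ge2D-(n-1)$, with equality if and only if $r$ is a Hamiltonian cycle of $G'$. Taking $D=n^3-\tfrac12$ proves the theorem. $\square$

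The choice of $D$ serves only to match the value in the original statement. (In the preprint of Fukasawa and Gunter, a Hamiltonian cycle actually costs $2n^3-n+1$, which does not affect their hardness conclusion.) Choosing $D=1$ instead, the optimal value is at most $3-n$ exactly when $G'$ is Hamiltonian. This gives the following.

**Corollary 1.** *With finitely many scenarios, (2SQ) is strongly NP-hard. This holds even for $n$ equally likely scenarios, demands in $\{1,2\}$, capacity $n+1$ and edge costs in $\{-1,0,1,2\}$.*

The same demands also give hardness of the LP relaxation directly, without negative costs.

**Corollary 2.** *With finitely many scenarios, computing the optimal value of (LP) is strongly NP-hard, even for $t=1$ and edge costs in $\{1,2\}$.*

*Proof.* Keep the scenarios and capacity above. Let the edges of $E'$ cost $1$ and all other edges cost $2$. Any elementary route of length $n$ gives a feasible solution of (LP).

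Summing the customer constraints shows that the $x$-weighted average of the route lengths is $n$. No feasible route is longer than $n$, so every route with $x_r>0$ has length exactly $n$. Such a route has $C_D(r)\ge n+1$ and $C_F(r)\ge0$. As before, both bounds are tight exactly when $r$ is a Hamiltonian cycle of $G'$. Hence the value of (LP) is $n+1$ if $G'$ is Hamiltonian, and is larger otherwise. $\square$

### 4.2 Independent Normal Demands

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\Phi^c=1-\Phi$. Route costs are now given by infinite series, so we specify what a solver must return.

**Theorem 2.** *Fix positive integers $\mu$ and $\sigma$. Consider the instances of (2SQ) with $n$ customers, independent $N(\mu,\sigma^2)$ demands, capacity $Q=(n+\frac12)\mu$ and edge costs in $\{-3\sigma,0,1\}$. There is a constant $\gamma=\gamma(\mu,\sigma)>0$ such that the Hamiltonian cycle problem can be decided in polynomial time using either of the following on these instances:*

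1. *one call to an oracle that returns an optimal q-route;*
2. *two calls to an oracle that returns a rational number within $\gamma/n^2$ of the optimal value.*

*Proof.* We first apply the textbook reduction from cycles to paths. Assume $|V'|\ge3$ and choose $w\in V'$. Add a vertex $w'$ with the same neighbours as $w$, and attach a new leaf to each of $w$ and $w'$. Call the resulting graph $H$, and label its vertices $1,\dots,n$, where $n\ge6$. Any Hamiltonian path of $H$ joins the two new leaves, so $H$ has such a path exactly when $G'$ has a Hamiltonian cycle.

Give cost $1$ to all depot edges, cost $-3\sigma$ to the edges of $H$, and cost $0$ to the remaining edges. Again, a q-route is feasible exactly when its length $k$ is at most $n$. If $a\le k-1$ of its steps lie in $H$, then (1) gives

$$c_r=2-3\sigma a+2F(\psi_k).\tag{3}$$

For $k=n$, the total demand $\psi_n=\sum_v\alpha_{vr}\xi_v$ is normal with mean $n\mu$ and variance $\sigma^2y$, where

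$$y=\sum_v\alpha_{vr}^2=n+\sum_v\alpha_{vr}(\alpha_{vr}-1).$$

So $y=n$ if $r$ is elementary, and $y\ge n+2$ otherwise. Moreover,

$$F(\psi_n)=f(y):=\sum_{u\ge1}\Phi^c\!\left(\frac{uQ-n\mu}{\sigma\sqrt y}\right).$$

Since $Q>n\mu$, every term is strictly increasing in $y$. The bound $F(X)\le\mathbb E|X|/Q\le\sqrt{\mathbb E[X^2]}/Q$ gives

$$f(n)\le\frac{\sqrt{n^2\mu^2+n\sigma^2}}{(n+\frac12)\mu}\le\sigma\,\frac{\sqrt{n^2+n}}{n+\frac12}<\sigma .$$

A route that traces a Hamiltonian path of $H$ costs $z=2-3\sigma(n-1)+2f(n)$. By (3), every other feasible route costs more:

- If $a\le n-2$, then $c_r-z\ge3\sigma-2f(n)>1$.
- If $a=n-1$, then $r$ has length $n$ and is non-elementary, so $c_r-z\ge2[f(n+2)-f(n)]>0$.

Thus an optimal route traces a Hamiltonian path of $H$ whenever one exists. Inspecting the returned route proves part 1.

For part 2, put $\lambda=\mu/(2\sigma)$. Keeping only the term $u=1$ of the difference, we obtain

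$$f(n+2)-f(n)\ge\Phi\Big(\frac{\lambda}{\sqrt n}\Big)-\Phi\Big(\frac{\lambda}{\sqrt{n+2}}\Big)\ge\lambda\varphi(\lambda)\Big(\frac1{\sqrt n}-\frac1{\sqrt{n+2}}\Big)\ge\frac{\lambda\varphi(\lambda)}{(n+2)^{3/2}}\ge\frac{\lambda\varphi(\lambda)}{n^2}.$$

Fix a rational $\gamma$ with $0<\gamma\le\min\{1,\lambda\varphi(\lambda)/3\}$. The optimal value is $z$ if $H$ has a Hamiltonian path, and is at least $z+6\gamma/n^2$ otherwise.

There is no need to compute $z$, because it is the optimal value of the instance built from the complete graph $K_n$ in place of $H$. Call the oracle on both instances. The answers differ by at most $2\gamma/n^2$ if $H$ has a Hamiltonian path, and by at least $4\gamma/n^2$ if it does not. $\square$

These instances have constant means and variances and polynomially bounded capacity, and the reduction never evaluates $f$. Theorem 2 therefore implies Theorem 2 of Fukasawa and Gunter [2023], without its assumptions on elementary operations and on computing expected failures. All numerical data are integers or half-integers of magnitude $O(n)$. Hence (2SQ) with independent normal demands is strongly NP-hard under Turing reductions, for either form of output.

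## 5 Conclusion

The hardness of exact q-route pricing follows from a tie-breaking argument. Travel costs favour the longest feasible walks in the input graph, and among those walks the failure cost favours the elementary ones. For scenarios, it is enough to know when the failure cost vanishes. For normal demands, it is enough to bound the expected number of failures by a constant and to note that it grows with the variance.

The normal case answers the question of Fukasawa and Gunter in the sense of Theorem 2. Unless $\mathrm P=\mathrm{NP}$, no pseudo-polynomial algorithm finds an optimal q-route for independent normal demands, even one that exploits bounded edge costs. These results concern exact route costs and do not apply to relaxations that treat repeated visits as independent.
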